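# Quadratic Convexification of a Polygon Truncated by Conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ouyang and Yang recently described the lifted convex hull of a square truncated by a hyperbola. Apart from the Shor constraint, their formulation uses only second-order-cone (SOC) constraints. We ask which sets share this property. We prove that every region in two variables defined by $m$ quadratic inequalities has it, with $O(m^5)$ SOC constraints and with no convexity, boundedness or non-intersection assumption. The same holds for the intersection of such a region with a finite union of polyhedra. Conversely, among planar sets that are the closure of their interior, these intersections are the only sets with the property. The restriction to two variables is essential: in dimension at least three, the only polytopes with the property are the tetrahedra, even if further semidefinite blocks of order three are allowed.

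## 1 Introduction

This paper concerns the planar sets
$$
\mathcal S=\mathcal P\cap\{x\in\mathbb R^2\mid g_1(x)\ge0,\dots,g_r(x)\ge0\},\tag{1}
$$
where $\mathcal P$ is a finite union of polyhedra and the $g_i$ are polynomials of degree at most two. We call a nonempty set of this form a *truncated polygon*, and write $m$ for the total number of linear and quadratic inequalities in its description. It may be nonconvex, disconnected or unbounded. Taking $\mathcal P=\mathbb R^2$ gives the feasible region of an arbitrary quadratically constrained quadratic program (QCQP) in two variables.

For $\mathcal S\subseteq\mathbb R^n$, let $\bar{\mathcal C}(\mathcal S)$ and $\mathcal K(\mathcal S)$ be the closed convex hull and the closed conic hull of the matrices $\binom1x\binom1x^{\!\top}$, $x\in\mathcal S$. Let $\mathcal N(\mathcal S)$ be the cone of quadratics nonnegative on $\mathcal S$. We identify a quadratic $q$ with its coefficient matrix, so that its linearization is $q\bullet Y$. As in [1],
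$$
\mathcal K(\mathcal S)=\mathcal N(\mathcal S)^*,\qquad
\bar{\mathcal C}(\mathcal S)=\mathcal K(\mathcal S)\cap\{Y\mid Y_{00}=1\}.\tag{2}
$$

An *SOC set of size $N$* is a projection of a set defined by linear equations and $N$ linear matrix inequalities of order at most two. It is an *SOC cone* if these constraints are homogeneous. We say that $\mathcal S$ has a *Shor–SOC formulation* if
$$
\bar{\mathcal C}(\mathcal S)=\{Y\in\mathcal L\mid Y\succeq0\}\tag{3}
$$
for some SOC set $\mathcal L\subseteq\{Y\mid Y_{00}=1\}$.

Many exact convexifications have this form. Examples are triangles, squares and tetrahedra [3], and a ball with one linear cut [4] or with non-intersecting linear cuts [5]. Under a non-intersection assumption, a further quadratic constraint can be added by linearizing it [6]. Less is known when the constraints intersect. Triangulation handles polygons, at the cost of one block of order three per triangle [3]. For two ellipses in the plane, Yang and Burer [7] characterized the valid inequalities that close the gap. Anstreicher, Burer and Park [8] proposed the study of the complete lift of a box with bounds on $x_1x_2$.

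The closest work is that of Zhang, Ouyang and Yang. They treated $\{x\ge0\mid x_1x_2\le1\}$ in [2] and
$$
\mathcal G=[\tfrac12,2]^2\cap\{x\mid x_1x_2\le1\}
$$
in [1], in each case by listing all extreme rays of the nonnegativity cone. Both formulations are of type (3), as is pointed out in [2] for the first. For $\mathcal G$ this comes from a feature of the list: every extreme ray other than a square vanishes at one of the two endpoints of the hyperbolic arc. We ask whether this feature is special to $\mathcal G$. *Which sets have a Shor–SOC formulation?*

Our first contribution is a structure theorem for all truncated polygons (Theorem 2.2). For a QCQP region, it says that the Shor constraint needs to be supplemented only by valid quadratics that are nonpositive at one of $O(m^2)$ fixed points. These points are essentially the pairwise intersections of the constraint curves, and they need not be feasible. The proof uses a covering argument in place of an enumeration of extreme rays.

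Our second contribution is a Shor–SOC formulation of size $O(m^5)$ for every truncated polygon (Theorem 3.7). This covers any intersection of ellipses, any polygon with overlapping elliptical holes, and any box with two-sided product bounds. The passage from the boundary to the interior adapts the boundary lemmas of [1].

Our third contribution is the converse. A planar set that is the closure of its interior has a Shor–SOC formulation only if it is a truncated polygon (Theorem 4.1). Among polytopes of dimension at least three, only tetrahedra have one (Theorem 4.2). In particular, no SOC strengthening of the Shor relaxation, such as that of Anstreicher and Puges [9], can be exact for the cube. These proofs build on the block-size obstructions of Fawzi [10] and Averkov [11]; see also Scheiderer [12]. The additional step is to apply the obstructions to $\mathcal L$ while the Shor constraint remains available.

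Section 2 proves the structure theorem, and Section 3 constructs the formulation. Section 4 contains the converse results, and Section 5 closes with a summary.

## 2 Classification of nonnegative quadratics with three contacts

### 2.1 Main theorem

We work in the real projective plane $\mathbb P^2$. A quadratic $q$ is regarded as a form on $\mathbb R^3$, with associated bilinear form $q(z,w)$.

A *conic* is the zero set of a nonsingular indefinite form $g$. It has a bijective parametrization $z(s,t)$ by $\mathbb P^1$ whose coordinates are a basis of the binary quadratics. The restriction of a quadratic to the conic is therefore a binary quartic, which is zero only for multiples of $g$. The multiplicity of a common point of two conics does not depend on which is restricted to the other.

Let $\hat{\mathcal S}$ be the closure of $\mathcal S$ in $\mathbb P^2$. By compactness,
$$
\mathcal K(\mathcal S)=\operatorname{cone}\{zz^\top\mid z\in\hat{\mathcal S}\}.\tag{4}
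$$

**Lemma 2.1.** *Let $\mathcal S$ be a truncated polygon. After discarding some of the $g_i$ and renumbering, we can write*
$$
\hat{\mathcal S}=\mathcal R\cap\{g_1\ge0,\dots,g_r\ge0\}.
$$
*Here each $g_i$ defines a conic, no $g_i$ is a positive multiple of another, and $\mathcal R\subseteq\mathbb P^2$ is a closed set whose membership is determined by the signs of $O(m)$ linear forms.*

*Proof.* A constraint with a singular or definite form defines a finite union of polyhedra, so we absorb it into $\mathcal P$. We also remove repeated constraints. As linear forms we take those describing the new $\mathcal P$, including the factors of the singular indefinite constraints, together with the form of the line at infinity. The closure $\hat{\mathcal P}$ is then a union of sign classes.

A point of $\hat{\mathcal P}$ at which all $g_i$ are positive belongs to $\hat{\mathcal S}$. Thus $\hat{\mathcal P}\cap\{g_i\ge0\ \forall i\}$ exceeds $\hat{\mathcal S}$ by at most $2r$ points, each lying at infinity on one of the conics. Obtain $\mathcal R$ from $\hat{\mathcal P}$ by removing, around each such point, a small open triangle disjoint from $\hat{\mathcal S}$. ∎

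Let $\mathcal A$ be the arrangement of the lines and conics in this description. Let $W$ consist of all points lying on two distinct curves of $\mathcal A$, together with one point chosen on each curve. We call its $O(m^2)$ elements *anchors*.

A *contact* of $q\in\mathcal N(\mathcal S)$ is a zero of $q$ in $\hat{\mathcal S}$. Put
$$
\mathcal E:=\{q\in\mathcal N(\mathcal S)\mid q\text{ has three non-collinear contacts}\}.
$$

**Theorem 2.2.** *Let $\mathcal S$ be a truncated polygon not contained in a conic. Every $q\in\mathcal E$ satisfies at least one of the following.*

*(i) There is an anchor $w$ with $q(w)\le0$.*

*(ii) The form $q$ is nonsingular, and three lines of $\mathcal A$ have defining forms $y_1,y_2,y_3$ that are coordinates on $\mathbb R^3$ in which the matrix $Q$ of $q$ satisfies*
$$
Q_{ii}>0,\qquad Q_{ij}\le-\sqrt{Q_{ii}Q_{jj}}\quad(i\ne j).\tag{5}
$$

*If $\mathcal P=\mathbb R^2$ in (1), then (i) always holds.*

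We make two comments. First, the members of $\mathcal E$ are the only valid quadratics needed in addition to the Shor constraint; see Lemma 3.1. Second, alternative (ii) accounts for polygonal holes. Its model is $\sum_iy_i^2-2\sum_{i<j}y_iy_j$, an ellipse inscribed in a triangular hole.

### 2.2 Road map of the proof

For the rest of this section, $\mathcal S$ is not contained in a conic, so the conics $\{g_i=0\}$ are distinct. We fix $q\in\mathcal E$ with non-collinear contacts $z_1,z_2,z_3$, and assume that (i) fails:
$$
q(w)>0\qquad\text{for all }w\in W.\tag{6}
$$
Then no two curves of $\mathcal A$ meet in $\{q\le0\}$, and no curve of $\mathcal A$ is contained in that set.

We first show that $q$ is nonsingular and determine the signs of the constraints along $\{q=0\}$. There remain two cases, according to whether $\{q<0\}$ is the exterior or the interior of a disc. The first is impossible, and the second leads to (ii).

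**Lemma 2.3.** *The form $q$ is nonsingular and indefinite. Each contact $z$ lies on exactly one curve of $\mathcal A$. This curve is tangent to $\{q=0\}$ at $z$, and $q\ge0$ on it near $z$. If it is the conic of a constraint $g$, then $\nabla q(z)$ is a positive multiple of $\nabla g(z)$, and*
$$
q\le0\ \Longrightarrow\ g\le0\qquad\text{near }z.\tag{7}
$$

*Proof.* Consider a contact $z$ with $\nabla q(z)\ne0$. It is not an interior point of $\hat{\mathcal S}$, and by (6) it is not an anchor. So it lies on exactly one curve. Near $z$ this curve is contained in $\hat{\mathcal S}$, which gives nonnegativity and tangency. If the curve is $\{g=0\}$, then $\hat{\mathcal S}$ coincides with $\{g\ge0\}$ near $z$. This gives the assertion on gradients. It also shows that $q<0$ implies $g<0$ near $z$, and (7) follows by continuity.

A nonzero semidefinite form has collinear zeros, so $q$ is indefinite. Suppose that $q=\ell\ell'$ has rank two. One of its two lines, say $\{\ell=0\}$, contains two contacts $z,z'$, and we may assume $\nabla q(z)\ne0$. By (6) this line is not in $\mathcal A$, so the curve through $z$ is a conic $\{g=0\}$ tangent to it. The restriction of $g$ to the line is nonzero, has a double root at $z$, and is nonpositive near $z$ by (7). Hence $g(z')<0$, contradicting $z'\in\hat{\mathcal S}$.

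Thus $q$ is nonsingular, and the first paragraph applies to every contact. ∎

The three contacts divide the conic $\Gamma:=\{q=0\}$ into three closed arcs. Let $\Gamma_k$ be the one not containing $z_k$.

**Lemma 2.4.** *Each conic constraint $g$ is positive on at least one of $\Gamma_1,\Gamma_2,\Gamma_3$. If $g(z_k)=0$, then $g>0$ on $\Gamma_k$, and the roots of $g$ on $\Gamma$ are a double root at $z_k$ and one simple root inside each of the other two arcs.*

*Proof.* Suppose that $g$ is positive at all three contacts. An arc on which $g$ is not everywhere positive then contains at least two roots in its interior, counted with multiplicity. A nonzero quartic allows this on at most two arcs.

Now let $g(z_1)=0$, and suppose that also $g(z_2)=0$. The restriction of $q$ to $\{g=0\}$ vanishes to second order at both points. Hence
$$
q=\mu\ell^2+\lambda g,
$$
where $\ell$ defines the line $z_1z_2$, and $\lambda>0$ by Lemma 2.3. Evaluation at $z_3$ gives $\mu\le0$. Then $q\le0$ on $\{g=0\}$, contrary to (6).

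Therefore $g(z_2)>0$, and likewise $g(z_3)>0$. On $\Gamma$, the form $g$ has a multiple root at $z_1$ and is negative on both sides of it, by (7). So it has a root inside each of $\Gamma_2$ and $\Gamma_3$. This accounts for all four roots. ∎

### 2.3 The exterior case

**Proposition 2.5.** *The form $q$ cannot have two negative eigenvalues.*

*Proof.* Suppose that it does. Then $q\le0$ on the tangent line $L_k$ to $\Gamma$ at $z_k$, so $L_k\notin\mathcal A$. Hence $z_1$ and $z_2$ lie on conics of $\mathcal A$. These are distinct by Lemma 2.4, and we call their constraints $g_1$ and $g_2$. By (7) and tangency, $g_k\le0$ on all of $L_k$.

Let
$$
\Omega:=\{g_1=0,\ q\le0\}.
$$
By Lemma 2.4, the restriction of $q$ to $\{g_1=0\}$ has a double root at $z_1$ and simple roots $p\in\Gamma_2$ and $p'\in\Gamma_3$. It is nonnegative near $z_1$. Thus $\Omega$ consists of $z_1$ and an arc joining $p$ to $p'$.

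We have $g_2>0$ on $\Gamma_2$, which contains $z_1$ and $p$. By (6), $g_2$ has no zero in $\Omega$. Therefore $g_2>0$ on $\Omega$.

On the line $L_2$, however, $g_1$ is positive at $z_2$ and nonpositive at $L_1\cap L_2$. So $L_2$ contains a zero of $g_1$. This point lies in $\Omega$ and satisfies $g_2\le0$, a contradiction. ∎

### 2.4 The disc case

We may now choose an affine chart in which $q=x_1^2+x_2^2-1$. Let $D$ be the closed unit disc.

We use the Knaster–Kuratowski–Mazurkiewicz lemma [13] in the following form. If closed sets $F_1,F_2,F_3$ cover $D$ and $F_k\cap\Gamma_k=\emptyset$ for each $k$, then the three sets have a common point.

**Proposition 2.6.** *There are forms $y_1,y_2,y_3$ defining lines of $\mathcal A$ such that the caps $D\cap\{y_k\le0\}$ are nonempty and pairwise disjoint. Moreover, $\mathcal P\neq\mathbb R^2$ in (1).*

*Proof.* For each point $p\in\operatorname{int}D$ on no curve of $\mathcal A$, put
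$$
F(p):=\{x\in D\mid h(p)h(x)\ge0\text{ for every defining form }h\text{ of }\mathcal A\}.
$$
These finitely many closed sets cover $D$. By (6), a point of $D$ lies on at most one curve, and hence in at most two of the sets.

Suppose that each set misses some arc $\Gamma_k$, and label it with one such $k$. Apply the covering lemma to the three unions of equally labelled sets. It gives a point in three distinct sets, which is impossible. Hence some $F(p)$ meets all three arcs, and we fix this $p$.

By Lemma 2.4, every conic constraint is positive at some point of $F(p)$, and hence at $p$. Since $q(p)<0$, it follows that $p\notin\mathcal R$. Choose the signs of the linear forms of $\mathcal A$ so that they are all positive at $p$. We claim:
$$
\text{each linear form of }\mathcal A\text{ is nonpositive at no more than one of }z_1,z_2,z_3.\tag{8}
$$
If such a form $\ell$ vanishes at a contact, its line is tangent to $D$, and $\ell$ is positive on the rest of $D$. If $\ell$ is negative at two contacts, then the arc $\Gamma\cap\{\ell<0\}$ contains some $\Gamma_k$, although $F(p)$ meets $\Gamma_k$. This proves (8).

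Since $z_k\in\mathcal R$ and $p\notin\mathcal R$, some linear form $y_k$ of $\mathcal A$ has $y_k(z_k)\le0$. By (8) the three lines are distinct, and by (6) their chords $D\cap\{y_k=0\}$ are disjoint. A chord may be a single point.

Let $j\ne k$. The segment from $p$ to $z_k$ meets the $k$th chord, and $y_j>0$ on this segment. Hence $y_j>0$ on the whole $k$th chord. Suppose that the $j$th and $k$th caps had a common point, and consider the segment from $p$ to it. Both $y_j$ and $y_k$ vanish on this segment. At the later of the two zeros, one form vanishes and the other is nonpositive, a contradiction. So the caps are disjoint.

Finally, suppose that $\mathcal P=\mathbb R^2$. The point $p$ is not on the original line at infinity, so it violates one of the original constraints $g$. This $g$ does not define a conic. It is indefinite, being negative at $p$ and nonnegative at three non-collinear points. Up to a positive factor, $g=-\ell\ell'$ with $\ell,\ell'$ among the linear forms above. At each contact one of $\ell,\ell'$ is nonpositive, contradicting (8). ∎

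### 2.5 Proof of the main theorem

*Proof of Theorem 2.2.* Assume that (i) fails. By Lemma 2.3 and Proposition 2.5 we are in the disc case, so Proposition 2.6 applies. It gives the last assertion of the theorem, and it remains to verify (ii).

After scaling, write
$$
y_k=\cos\alpha_k-u_k^\top x,\qquad\|u_k\|=1,\quad0\le\alpha_k<\pi.
$$
Since the caps are disjoint, the angle between $u_i$ and $u_j$ exceeds $\alpha_i+\alpha_j$. Let $B$ have the coefficient vectors of $y_1,y_2,y_3$ as rows, and put $G:=B\operatorname{diag}(-1,1,1)B^\top$. Then
$$
G_{ii}=\sin^2\alpha_i,\qquad
G_{ij}=u_i^\top u_j-\cos\alpha_i\cos\alpha_j<-\sqrt{G_{ii}G_{jj}}\quad(i\neq j).
$$
Consequently,
$$
\det G=G_{11}(G_{22}G_{33}-G_{23}^2)-G_{22}G_{13}^2-G_{33}G_{12}^2+2G_{12}G_{13}G_{23}<0.
$$
Thus the $y_k$ are coordinates, and $Q=G^{-1}$. The cofactor formulas give
$$
Q_{11}=\frac{G_{22}G_{33}-G_{23}^2}{\det G}>0,\qquad
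Q_{12}=\frac{G_{13}G_{23}-G_{12}G_{33}}{\det G}<0,\qquad
Q_{11}Q_{22}-Q_{12}^2=\frac{G_{33}}{\det G}\le0.
$$
By symmetry, (5) holds. ∎

## 3 Characterization of the lifted convex hull $\bar{\mathcal C}(\mathcal S)$

We first show that the quadratics classified in Theorem 2.2 suffice.

**Lemma 3.1.** *If $\mathcal S$ is not contained in a line, then $\mathcal K(\mathcal S)=\mathbb S^3_+\cap\mathcal E^*$.*

*Proof.* One inclusion is clear. Let $Y\succeq0$ lie outside $\mathcal K(\mathcal S)$. If $Y$ is outside the linear span of $\mathcal K(\mathcal S)$, then some $q$ vanishing on $\mathcal S$ has $q\bullet Y<0$, and this $q$ belongs to $\mathcal E$.

Otherwise, take $Y_0$ in the relative interior of $\mathcal K(\mathcal S)$; it is positive definite. The segment from $Y_0$ to $Y$ leaves $\mathcal K(\mathcal S)$ at a matrix $Y_1\succ0$. Some $q\in\mathcal N(\mathcal S)$ satisfies $q\bullet Y_1=0<q\bullet Y_0$, and hence $q\bullet Y<0$. In a decomposition of $Y_1$ according to (4), the points are contacts of $q$ and span $\mathbb R^3$. So $q\in\mathcal E$. ∎

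The next corollary extends the decomposition $\mathcal N(\mathcal G)=\mathbb S^3_++\mathcal N_B+\mathcal N_C$ of [1], in which $B$ and $C$ are the endpoints of the hyperbolic arc.

**Corollary 3.2.** *If $\mathcal S=\{x\in\mathbb R^2\mid g_i(x)\ge0\ \forall i\}$ has nonempty interior, then*
$$
\mathcal N(\mathcal S)=\mathbb S^3_++\sum_{w\in W}\{q\in\mathcal N(\mathcal S)\mid q(w)\le0\}.
$$

*Proof.* By Theorem 2.2 and Lemma 3.1, both sides have the same dual. The right side is closed, being a finite sum of closed subcones of the closed pointed cone $\mathcal N(\mathcal S)$. ∎

Our aim is now to construct an SOC cone $\mathcal M$ with
$$
\mathcal E\subseteq\mathcal M\subseteq\mathcal N(\mathcal S).\tag{9}
$$
Sums and intersections of SOC cones are SOC cones, and their sizes add. The dual of an SOC cone is an SOC cone of no larger size. To see this, restrict the blocks to the minimal face of the product cone that contains their feasible values, and apply strong duality; compare [12, Proposition 1.7].

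We begin with one-dimensional sets. A binary quadratic is nonnegative on $\mathbb R_+^2$ exactly when it is a positive-semidefinite form plus a nonnegative multiple of $st$. So $\mathcal N(\gamma)$ is an SOC cone of size at most two when $\gamma$ is a point or a segment. For a conic arc we have the following substitute.

**Lemma 3.3.** *Let $C=\{g=0\}$ be a conic.*

*(i) If $q\ge0$ on $C$, then $q=\sigma+\lambda g$ with $\sigma\succeq0$ and $\lambda\in\mathbb R$.*

*(ii) For every closed arc $\gamma\subsetneq C$, there is an SOC cone $\mathcal B(\gamma)\subseteq\mathcal N(\gamma)$ of size six that contains each $q\in\mathcal N(\gamma)$ taking a negative value on $C$.*

*Proof.* A nonnegative binary quartic is a sum of squares of binary quadratics, and these are restrictions of linear forms to $C$. This proves (i).

For (ii), parametrize $C$ so that $\gamma$ corresponds to $s,t\ge0$. Let $\mathcal B(\gamma)$ consist of the $q$ for which
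$$
q(z(s,t))=s^2p_0+st\,p_1+t^2p_2,
$$
where $p_0,p_1,p_2$ are binary quadratics nonnegative on $\mathbb R^2_+$.

If $q\in\mathcal N(\gamma)$ is negative somewhere on $C$, then it has two distinct roots on the closure of $C\setminus\gamma$. Each root gives a linear factor of the quartic with nonnegative coefficients. The remaining quadratic factor is nonnegative on $\mathbb R_+^2$, so $q\in\mathcal B(\gamma)$. ∎

We next pass from the boundary of a region to its interior. Let $T$ be a compact subset of an affine chart of $\mathbb P^2$. View the chart as an affine plane in $\mathbb R^3$, and put $\tilde T:=\mathbb R_+T$. For a vector $w$ with $-w\notin\tilde T$, define
$$
\begin{aligned}
\tilde T_w&:=\{z\mid z+sw\in\tilde T\ \ \forall s\ge0\},\\
\mathcal D_w(T)&:=\{q\mid q(w)\le0,\ \ q(w,z)\ge0\ \ \forall z\in\tilde T_w\},\\
\mathcal D'_w(T)&:=\{q\mid q(w,z)\ge0\ \ \forall z\in\tilde T\}.
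\end{aligned}
$$

**Lemma 3.4 (Boundary property with an anchor).** *If $q\in\mathcal D_w(T)\cup\mathcal D'_w(T)$ is nonnegative on $\partial T$, then it is nonnegative on $T$. Every $q\in\mathcal N(T)$ with $q(w)\le0$ belongs to $\mathcal D_w(T)$. The cone $\mathcal D_w(T)$ is defined by at most four linear inequalities.*

*Proof.* Fix $z\in\tilde T$ and put $f(s):=q(z+sw)$. Let $I$ be the component of $\{s\mid z+sw\in\tilde T\}$ containing $0$. This closed interval is bounded below because $-w\notin\tilde T$. Moreover, $f\ge0$ at its finite endpoints.

If $q\in\mathcal D_w'(T)$, then $f$ is nondecreasing on $I$, so $f(0)\ge0$. If $q\in\mathcal D_w(T)$, then $f$ is concave, which suffices when $I$ is bounded. When $I$ is unbounded, we have $z\in\tilde T_w$ and $f'(0)\ge0$. Then $f$ is nondecreasing for $s\le0$, and again $f(0)\ge0$.

For the second assertion, let $z\in\tilde T_w$. The function $f$ is concave and nonnegative on $[0,\infty)$, so $f'(0)\ge0$.

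For the third, note that $\tilde T_w$ is empty if $w\notin\tilde T$. If $w\in\tilde T$, then $w\in\tilde T_w$, so the conditions force $q(w)=0$. The remaining conditions place the linear form $q(w,\cdot)$ in a closed convex cone in the plane $w^\perp$. Such a cone is defined by at most two inequalities unless it is a ray or the origin, in which case three suffice. In these two cases the resulting cone of linear forms on $\mathbb R^3$ is a ray or the origin, and is also defined by four inequalities. ∎

**Lemma 3.5.** *Let $q$ satisfy Theorem 2.2(ii). Let $T$, as above, be the closure of a connected open set $U$ that meets no line of $\mathcal A$. If $q\ge0$ on $T$, then $q\in\mathcal D'_w(T)$ for some representative $w$ of an anchor with $-w\notin\tilde T$.*

*Proof.* Since $q$ is nonsingular, $q>0$ on $U$. The coordinate vectors $e_1,e_2,e_3$ of the system $y$ represent anchors. Put $v_k(y):=q(e_k,y)=(Qy)_k$.

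The signs of the $y_k$ are constant on $U$. Up to a global sign and renumbering, they are $(+,-,-)$ or $(+,+,+)$. In the first case $v_1>0$ on $U$, by (5). In the second case, (5) gives
$$
\sqrt{Q_{jj}}\,v_i+\sqrt{Q_{ii}}\,v_j<0\quad(i\ne j),
\qquad\text{while}\qquad\sum_ky_kv_k=q>0.
$$
So at each point of $U$ one $v_k$ is positive and the other two are negative. By connectedness, the index $k$ is constant.

In both cases some $w=\pm e_k$ satisfies $q(w,\cdot)\ge0$ on $\tilde T$. As $q(w,-w)<0$, we have $-w\notin\tilde T$. ∎

The last ingredient is a vertical decomposition into pieces that involve at most two conics each.

**Lemma 3.6.** *For an arrangement of $O(m)$ lines and conics $\{g_i=0\}$, the plane $\mathbb P^2$ is covered by the closures of $O(m^3)$ connected open sets, called bands, that meet no curve. If all $g_i$ are positive on a band $\Delta$, then*
$$
\bar\Delta=\Pi\cap\{g\ge0\ \ \forall g\in J\}.\tag{10}
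$$
*Here $J$ consists of at most two of the $g_i$. The set $\Pi$ is a compact convex polygon in an affine chart, has at most six sides, and has interior disjoint from the lines of the arrangement.*

*Proof.* Cover $\mathbb P^2$ by the three squares on which one homogeneous coordinate is largest in absolute value. Work in the chart of one square, and add its four sides to the arrangement. Rotate so that no line is vertical and each $g_i$ has a nonzero coefficient of $x_2^2$.

Draw vertical lines through all intersection points and all points of vertical tangency. This gives $O(m^2)$ slabs. In each open slab the curves form $O(m)$ disjoint graphs, which extend continuously to the closed slab. The bands are the regions of the square between consecutive graphs $\phi<\psi$.

Let all $g_i$ be positive on such a band. Start with $\Pi$ equal to the part of the closed slab between the nearest line below the band and the nearest line above it. Suppose that $\phi$ is a branch of a conic, with constraint
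$$
g=c\,(x_2-\phi_-)(x_2-\phi_+),\qquad\phi_-\le\phi_+.
$$
Put $g$ in $J$. Since $g>0$ just above $\phi$, either $c<0$ and $\phi=\phi_-$, or $c>0$ and $\phi=\phi_+$. In the second case, also intersect $\Pi$ with the half-plane $2x_2\ge\phi_-+\phi_+$.

In either case, the added conditions hold on $\bar\Delta$ and imply $x_2\ge\phi$ on the closed slab. Treating $\psi$ in the same way gives (10). ∎

**Theorem 3.7.** *Every truncated polygon described by $m$ inequalities has a Shor–SOC formulation of size $O(m^5)$.*

*Proof.* If $\mathcal S$ lies in a line, then $\hat{\mathcal S}$ is a union of $O(m)$ points and segments, and $\mathcal N(\mathcal S)$ is itself an SOC cone. If $\mathcal S$ lies in a conic $\{g=0\}$, then $\hat{\mathcal S}$ is a union of $O(m)$ points and proper closed arcs. Lemma 3.3 then gives $\mathcal N(\mathcal S)=\mathbb S^3_++\mathbb Rg+\mathcal B$ for an SOC cone $\mathcal B$ of size $O(m)$. In both cases we conclude by duality. Assume from now on that neither case occurs.

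Let $Z$ be the set of points of $\hat{\mathcal S}$ that are anchors or lie on a line of $\mathcal A$. It is a union of $O(m^2)$ points and segments. Any other point of $\hat{\mathcal S}$ is interior to $\mathcal R$ and lies on at most one conic, so it is a limit of interior points of $\hat{\mathcal S}$. A band that meets $\hat{\mathcal S}$ is contained in it. Hence
$$
\hat{\mathcal S}=Z\cup\bigcup_{\Delta\subseteq\hat{\mathcal S}}\bar\Delta.\tag{11}
$$

Fix a band $\Delta\subseteq\hat{\mathcal S}$, with $\Pi$ and $J$ as in (10). For $J'\subseteq J$, let $T=T(J')$ be the closure of the component of
$$
\operatorname{int}\Pi\cap\{g>0\ \ \forall g\in J'\}
$$
that contains $\Delta$. Only six lines and two conics are involved, so $\partial T$ is a union of a bounded number of points, segments and proper arcs of the conics in $J'$.

Let $\mathcal B_T$ be the intersection of the cones $\mathcal N(\gamma)$ for these points and segments and the cones $\mathcal B(\gamma)$ for these arcs. It is an SOC cone of bounded size. The same holds for each $\mathcal D'_w(T)$. Indeed, an affine function is nonnegative on $T$ exactly when it is nonnegative on $\partial T$, and its restriction to an arc is a binary quadratic.

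Define
$$
\begin{aligned}
\mathcal M_\Delta&:=\sum_{J'\subseteq J}\ \sum_w\Big[\big(\mathcal B_T\cap\mathcal D_w(T)\big)+\big(\mathcal B_T\cap\mathcal D'_w(T)\big)\Big],\\
\mathcal M&:=\operatorname{cone}\{g_1,\dots,g_r\}+\Big(\mathcal N(Z)\cap\bigcap_{\Delta\subseteq\hat{\mathcal S}}\mathcal M_\Delta\Big),
\end{aligned}
$$
where $w$ runs over the unit representatives of anchors with $-w\notin\tilde T$. Every anchor has such a representative. Each $\mathcal M_\Delta$ has size $O(m^2)$, so $\mathcal M$ has size $O(m^5)$. By Lemma 3.4 and (11), $\mathcal M\subseteq\mathcal N(\mathcal S)$.

It remains to prove $\mathcal E\subseteq\mathcal M$. Let $q\in\mathcal E$ be nonzero and not a positive multiple of any $g_i$. Fix $\Delta$, and let $J'$ consist of those $g\in J$ on whose conic $q$ takes a negative value.

For $g\in J\setminus J'$, Lemma 3.3(i) gives $q=\sigma+\lambda g$. If $\lambda\ge0$, then $\sigma$ vanishes at three independent contacts. This forces $\sigma=0$, which we have excluded. Hence $\lambda<0$, and $q\ge0$ on $\{g\le0\}$.

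By (10), each point of $T=T(J')$ either lies in $\bar\Delta$ or violates a constraint in $J\setminus J'$. Therefore $q\ge0$ on $T$, and $q\in\mathcal B_T$ by Lemma 3.3(ii). Theorem 2.2, together with Lemmas 3.4 and 3.5, places $q$ in some $\mathcal D_w(T)$ or $\mathcal D'_w(T)$. Thus $q\in\mathcal M_\Delta$ for every $\Delta$, and (9) holds.

By (9), Lemma 3.1 and (2),
$$
\bar{\mathcal C}(\mathcal S)=\{Y\mid Y\succeq0,\ \ Y_{00}=1,\ \ Y\in\mathcal M^*\},
$$
and $\mathcal M^*$ is an SOC cone of size $O(m^5)$. ∎

## 4 Characterization of the sets with a Shor–SOC formulation

### 4.1 Main theorems

**Theorem 4.1.** *Let $\mathcal S\subseteq\mathbb R^2$ be nonempty and equal to the closure of its interior. Then $\mathcal S$ has a Shor–SOC formulation if and only if it is a truncated polygon.*

**Theorem 4.2.** *Let $\mathcal P\subseteq\mathbb R^n$ be a full-dimensional polytope, where $n\ge3$. If $\mathcal P$ is not a tetrahedron, then $\bar{\mathcal C}(\mathcal P)$ is not of the form (3) for any set $\mathcal L$ that has a semidefinite representation with blocks of order at most three.*

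We use the following theorem of Averkov [11], in the form given in [12, Theorem 2.13 and Corollary 1.9].

> *Let $\mathcal L$ be a convex semialgebraic set with arbitrarily large finite subsets $F$ having the following property: for each $d$-element subset of $F$, some affine function nonnegative on $\mathcal L$ vanishes on that subset and is positive on the rest of $F$. Then $\mathcal L$ has no semidefinite representation with blocks of order at most $d$.*

Four comments delimit these statements.

First, the Shor block in Theorem 3.7 cannot be replaced by SOC constraints when $\mathcal S$ has interior. This follows from Averkov's theorem with $d=2$, applied to points of a small circle and the squares of its secants.

Second, every curved boundary arc of a truncated polygon lies in the zero set of a nonzero valid quadratic. Theorem 4.1 therefore excludes the union of two disjoint discs, the convex hull of that union, and $\{x_1^4+x_2^4\le1\}$.

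Third, the hypothesis on the interior is needed. Let $\mathcal S=D\cup\{\ell=0\}$, where $D$ is a disc and the nonconstant affine function $\ell$ is positive on $D$. The equation of the circle takes both signs on $\mathcal S$, so $\mathcal S$ is not a truncated polygon. In the chart $\ell=1$, however, $\mathcal N(\mathcal S)$ consists of the convex quadratics nonnegative on $D$. Linearizing at a minimizer over $D$ gives
$$
\mathcal N(\mathcal S)=\mathbb S^3_++\{\ell\ell'\mid\ell'\text{ affine and nonnegative on }D\},
$$
and the second summand is an SOC cone.

Fourth, a tetrahedron needs only the Shor constraint and linear inequalities [3]. So Theorems 3.7 and 4.2 settle the question for all polytopes.

Both proofs rest on the next lemma. Write $\mathcal L^*:=\{q\mid q\bullet Y\ge0\ \forall Y\in\mathcal L\}$. Under (3), this is a closed subcone of $\mathcal N(\mathcal S)$.

**Lemma 4.3.** *Suppose that (3) holds for a convex set $\mathcal L\subseteq\{Y_{00}=1\}$. If $Y\in\mathcal K(\mathcal S)$ is a limit of positive-semidefinite matrices outside $\mathcal K(\mathcal S)$, then $q\bullet Y=0$ for some nonzero $q\in\mathcal L^*$.*

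*Proof.* Otherwise $Y$ is interior to $\mathcal L^{**}$, and hence to $\operatorname{cone}\mathcal L$. By (3), every positive-semidefinite matrix near $Y$ would then lie in $\mathcal K(\mathcal S)$. ∎

### 4.2 The planar case

In this subsection, (3) holds for a closed set $\mathcal S\subseteq\mathbb R^2$ and an SOC set $\mathcal L$. A point belongs to $\mathcal S$ exactly when its rank-one lift belongs to $\mathcal L$, so $\mathcal S$ is semialgebraic. We use semialgebraic selection and decomposition into analytic pieces without further comment [14].

Two distinct points of $\hat{\mathcal S}$ *bound a gap* if one of the two open projective segments joining them is disjoint from $\hat{\mathcal S}$.

**Lemma 4.4.** *If $u$ and $v$ bound a gap, then some nonzero $q\in\mathcal L^*$ vanishes at both points.*

*Proof.* Choose representatives so that the gap is $\{\alpha u+\beta v\mid\alpha\beta<0\}$. For $0<\varepsilon<1$, the matrix
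$$
uu^\top+vv^\top-\varepsilon(uv^\top+vu^\top)
$$
is positive semidefinite. A decomposition as in (4) could use only vectors $\alpha u+\beta v$ with $\alpha\beta\ge0$, and these cannot produce the negative cross term. So the matrix is outside $\mathcal K(\mathcal S)$. Now apply Lemma 4.3 to $uu^\top+vv^\top$. ∎

The following is a continuous version of the range argument in [10, 11].

**Lemma 4.5.** *Let $\gamma(t)=(1,x(t))^\top$ parametrize a semialgebraic analytic arc in $\mathcal S$. There is an open parameter interval $I$ such that $q\in\mathcal L^*$ vanishes on all of $\gamma(I)$ whenever one of the following holds.*

*(i) The function $q\circ\gamma$ has two distinct zeros in $I$.*

*(ii) The functions $q\circ\gamma$ and $(q\circ\gamma)''$ have a common zero in $I$.*

*Proof.* Choose auxiliary variables $u(t)$ semialgebraically so that
$$
\xi(t):=(\gamma(t)\gamma(t)^\top,u(t))
$$
is feasible in the representation of $\mathcal L$. Let $X_j(t)$ be the value of the $j$th block at $\xi(t)$. On a suitable interval $I$, the map $\xi$ is analytic and each block is of one of two types.

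- The range of $X_j(t)$ is constant.
- We have $X_j=v_jv_j^\top$ with $v_j:I\to\mathbb R^2$ analytic. The vectors $v_j(t),v_j'(t)$ are independent for every $t$, and $v_j(a),v_j(b)$ are independent for $a\ne b$.

In case (i), with zeros $a$ and $b$, put $\bar\xi:=\frac12(\xi(a)+\xi(b))$. In case (ii), with zero $s$, put $\bar\xi:=\xi(s)+\tau\xi''(s)$ for a small $\tau>0$.

At $\bar\xi$, each block of the first type is positive semidefinite with the same constant range. Each block of the second type is positive definite. In case (ii) this holds because $\nu^\top X_j''(s)\nu=2(\nu^\top v_j'(s))^2>0$ for $0\ne\nu\perp v_j(s)$.

Hence, for each $t\in I$, the point $\bar\xi+\varepsilon(\bar\xi-\xi(t))$ is feasible for small $\varepsilon>0$. The linearization of $q$ vanishes at $\bar\xi$, so $-\varepsilon q(\gamma(t))\ge0$. Thus $q(\gamma(t))=0$. ∎

*Proof of Theorem 4.1.* Sufficiency is Theorem 3.7. For necessity, write $\partial\mathcal S$ as a finite union of points and connected analytic arcs. We first show that a nonzero $q\in\mathcal L^*$ vanishes on each arc that is not straight.

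After passing to a subarc and changing affine coordinates, we have $\gamma(t)=(1,t,f(t))^\top$ with $f''>0$, and Lemma 4.5 applies on the parameter interval $I$. Since $\mathcal S$ is the closure of its interior, we may also assume that near the subarc it coincides with $\{x_2\le f(x_1)\}$ or with $\{x_2\ge f(x_1)\}$. There are three cases.

*Case 1: $\mathcal S$ lies locally below the graph.* Two nearby points of the subarc bound a gap, namely their open chord. Lemmas 4.4 and 4.5(i) give the required $q$.

*Case 2: $\mathcal S$ lies locally above the graph, and no tangent line to the subarc meets $\operatorname{int}\mathcal S$.* Consider the map
$$
(s,\theta)\mapsto\gamma'(s)+\theta\gamma(s)\in\mathbb P^2.
$$
For fixed $s$, it parametrizes the tangent line with its point of tangency removed. It is a local diffeomorphism, since $\gamma,\gamma',\gamma''$ are independent. Its image is therefore open. This image misses $\operatorname{int}\mathcal S$, so it misses $\hat{\mathcal S}$.

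Thus the tangent at $\gamma(s)$ meets $\hat{\mathcal S}$ only at $\gamma(s)$. By compactness, the secant through two points close to $\gamma(s)$ meets $\hat{\mathcal S}$ only near $\gamma(s)$, and hence only in the chord. The two points bound a gap, and we conclude as in Case 1.

*Case 3: $\mathcal S$ lies locally above the graph, and the tangent $\{\ell=0\}$ at some $\gamma(s)$ meets $\operatorname{int}\mathcal S$.* The point $\gamma(s)$ is isolated in $\hat{\mathcal S}\cap\{\ell=0\}$. So it bounds a gap together with another point $p$ of that set. Let $q$ be given by Lemma 4.4.

Since $q\circ\gamma$ has a minimum at $s$, the restriction of $q$ to the tangent has a double root at $\gamma(s)$. It also vanishes at $p$, so $\ell$ divides $q$. The tangent crosses an open set on which $q\ge0$, and hence $q$ is a multiple of $\ell^2$. Then $(q\circ\gamma)''(s)=0$, and Lemma 4.5(ii) makes $\ell$ vanish on the subarc. This is impossible, so Case 3 does not occur.

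By analyticity, the form $q$ found in Cases 1 and 2 vanishes on the whole arc. As the arc is not straight, $q$ defines a conic. Consequently, the boundary of $\hat{\mathcal S}$ lies in an arrangement of finitely many lines and conics $\{g_i=0\}$ with $g_i\in\mathcal N(\mathcal S)$.

Apply Lemma 3.6 to this arrangement. Each band is contained in $\hat{\mathcal S}$ or disjoint from it. Since $\hat{\mathcal S}$ is the closure of its interior, it is the union of the closures of the bands it contains. All $g_i$ are positive on these bands, so (10) gives
$$
\hat{\mathcal S}=\Big(\bigcup_{\Delta\subseteq\hat{\mathcal S}}\Pi_\Delta\Big)\cap\{g_i\ge0\ \ \forall i\}.
$$
Each $\Pi_\Delta$ meets $\mathbb R^2$ in a union of at most two polyhedra. Hence $\mathcal S$ is a truncated polygon. ∎

### 4.3 The case of polytopes

*Proof of Theorem 4.2.* Suppose that such a set $\mathcal L$ exists.

We first reduce to $n=3$. The lifted hull of an affine section of $\mathcal P$ consists of the matrices in $\bar{\mathcal C}(\mathcal P)$ whose range lies in the corresponding linear subspace. So every section inherits a formulation of the same kind. If $n\ge4$, a hyperplane that cuts off a single edge gives a section with at least $2(n-1)>n$ vertices, which is not a simplex. Repeating this step, we may assume that $n=3$.

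Next we choose a set $V$ of vertices.

- (a) If some vertex $u$ has degree at least four, let $V=\{u,u'\}$ for a neighbor $u'$ of $u$.
- (b) Otherwise $\mathcal P$ is simple and, not being a tetrahedron, has a facet with at least four vertices. Let $V=\{u,u',u''\}$ consist of three consecutive vertices of this facet.

The affine functions that are negative on $V$ and positive on all other vertices form a nonempty open set $\mathcal U$. For $\ell\in\mathcal U$, the section $\mathcal Q=\mathcal P\cap\{\ell=0\}$ is a polygon with vertices $v_1,\dots,v_k$ in cyclic order. We have $k\ge5$ in case (a) and $k=5$ in case (b).

Each $v_i$ is interior to an edge of $\mathcal P$, which spans a projective line $E_i$. In case (a), number the lines so that $E_1,E_2,E_3$ contain $u$ and $E_4$ contains $u'$. Consecutive lines lie in the plane of a common facet, so they meet. The lines $E_1,E_2,E_3$ are not coplanar, because $v_1,v_2,v_3$ are not collinear.

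We show that $\ell^2\in\mathcal L^*$ for all $\ell\in\mathcal U$. Since $\mathcal L^*$ is closed, we may assume that $\ell$ vanishes at none of the points $E_i\cap E_{i+1}$.

*Step 1: a valid quadratic on $\mathcal Q$ through five vertices.* Let $a,b,c,-d$ be affine functions on the plane $\{\ell=0\}$ that are positive inside the quadrilateral $v_1v_2v_3v_4$ and vanish on $v_1v_2$, $v_3v_4$, $v_2v_3$, $v_4v_1$, respectively. Evaluating their linear dependence at the four vertices shows that they can be scaled so that $c=a+b+d$. Put
$$
\lambda:=\min_{i\ge5}\frac{ab}{cd}(v_i)>0,\qquad
h:=ab-\lambda cd=(a-\lambda d)(b-\lambda d)-(\lambda+\lambda^2)d^2.
$$
Then $h$ vanishes at $v_1,\dots,v_4$ and at some $v_j$ with $j\ge5$. It is positive inside the quadrilateral.

The set $\{a\ge\lambda d,\ b\ge\lambda d,\ h\ge0\}$ is convex. It contains $v_1$ and $v_4$, where $d=0$. It also contains $v_5,\dots,v_k$, where $a,b,d>0$ and $ab\ge\lambda d(a+b)$. Hence $h\ge0$ on $\mathcal Q$.

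Let $Y$ be the sum of the rank-one lifts of $v_1,\dots,v_4,v_j$, and let $p$ represent an interior point of the quadrilateral. For small $\varepsilon>0$, the matrix $Y-\varepsilon pp^\top$ is positive semidefinite and has range in $\{\ell=0\}$. It violates the linearization of $h$, so it lies outside $\mathcal K(\mathcal P)$. By Lemma 4.3, some nonzero $q\in\mathcal L^*$ vanishes at these five vertices.

*Step 2: $q$ is a positive multiple of $\ell^2$.* Nonnegativity along the five edges gives $q=\mu_i\ell^2$ on the corresponding lines $E_i$. Evaluation at the intersection points shows that consecutive constants agree. Hence $\rho:=q-\mu_1\ell^2$ vanishes on $E_1,\dots,E_4$ and at $v_j$. In case (b) it vanishes on all five lines.

We claim that $\rho$ has rank at most two. In case (a), it vanishes on three non-coplanar lines through $u$, so $u$ is in its kernel. It then vanishes on the plane spanned by $u$ and $E_4$, which proves the claim. In case (b), rank four is impossible, since a cycle of five lines cannot alternate between the two rulings of a nonsingular quadric. Rank three is impossible as well. All lines of a quadratic cone pass through its apex, whereas two of our lines meet at $u$ and two meet at $u''$.

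The restriction of $\rho$ to $\{\ell=0\}$ thus has rank at most two and vanishes at five points, no three of them collinear. It is therefore zero, so $\rho=\ell\ell'$. The linear form $\ell'$ vanishes on the non-coplanar lines $E_1,E_2,E_3$, and hence $\rho=0$. This proves that $\ell^2\in\mathcal L^*$.

*Step 3: the block-size obstruction.* Choose affine coordinates with the origin in $\operatorname{int}\mathcal P$ and with $x_3\in\mathcal U$. For small $\delta$, the points $(t,t^2,t^3)$ with $|t|<\delta$ lie in $\mathcal P$. The plane through three of them is defined by
$$
x_3-(t_1+t_2+t_3)x_2+(t_1t_2+t_1t_3+t_2t_3)x_1-t_1t_2t_3,
$$
and this function belongs to $\mathcal U$ when $\delta$ is small. Its square is valid for $\mathcal L$ and vanishes at exactly these three points of the curve. Averkov's theorem with $d=3$ gives a contradiction. ∎

## 5 Conclusion

The Shor–SOC structure found in [1, 2] is shared by every QCQP in two variables. In such a problem, the valid quadratics needed beyond the Shor constraint are nonpositive at one of finitely many anchors, and each anchor reduces nonnegativity to conditions on segments and conic arcs. Among planar sets that are the closure of their interior, this structure characterizes the truncated polygons. In three variables it already fails for the cube.

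We have not tried to optimize the exponent in the bound $O(m^5)$. For a particular region such as $\mathcal G$, a direct analysis gives a much smaller formulation.

## References

[1] Y. Zhang, Y. Ouyang, B. Yang: Quadratic convexification of a square truncated by a hyperbola. arXiv:2608.26639 (2026)

[2] Y. Zhang, Y. Ouyang, B. Yang: Nonnegative quadratics over a quadrant with a bilinear constraint. arXiv:2608.16836 (2026)

[3] K.M. Anstreicher, S. Burer: Computable representations for convex hulls of low-dimensional quadratic forms. Mathematical Programming 124, 33–43 (2010)

[4] J.F. Sturm, S. Zhang: On cones of nonnegative quadratic functions. Mathematics of Operations Research 28, 246–267 (2003)

[5] S. Burer, B. Yang: The trust region subproblem with non-intersecting linear constraints. Mathematical Programming 149, 253–264 (2015)

[6] A. Joyce, B. Yang: Convex hull results on quadratic programs with non-intersecting constraints. Mathematical Programming 205, 539–558 (2024)

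[7] B. Yang, S. Burer: A two-variable approach to the two-trust-region subproblem. SIAM Journal on Optimization 26, 661–680 (2016)

[8] K.M. Anstreicher, S. Burer, K. Park: Convex hull representations for bounded products of variables. Journal of Global Optimization 80, 757–778 (2021)

[9] K.M. Anstreicher, D. Puges: Extended triangle inequalities for nonconvex box-constrained quadratic programming. arXiv:2501.09150 (2025)

[10] H. Fawzi: On representing the positive semidefinite cone using the second-order cone. Mathematical Programming 175, 109–118 (2019)

[11] G. Averkov: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM Journal on Applied Algebra and Geometry 3, 128–151 (2019)

[12] C. Scheiderer: Second-order cone representation for convex sets in the plane. SIAM Journal on Applied Algebra and Geometry 5, 114–139 (2021). Statement numbers refer to arXiv:2004.04196.

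[13] B. Knaster, C. Kuratowski, S. Mazurkiewicz: Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fundamenta Mathematicae 14, 132–137 (1929)

[14] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer, Berlin (1998)
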